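\documentclass[12pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\def\R{\mathbb{R}}

\title[Bucket Brigades from Fastest to Slowest]{Bucket Brigades from Fastest to Slowest:\\ A Short Proof of the Three-Worker Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{37N40, 90B30}

\keywords{bucket brigades; periodic orbits; production line}

\begin{document}

\begin{abstract}
In a bucket brigade, items are handed from worker to worker along a production line. For the no-station model with constant velocities $v_1 > v_2 \geq v_3$, Alghouass, Driouch, Lagmah, and Meunier (2026) proved that three workers either stay at the fixed point or enter one of two explicit $3$-cycles after finitely many resets.

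We give a short proof of this theorem. It needs no subdivision of the state space into cells and no eigenvalues, and its only analytic ingredient is that a bounded sequence cannot grow geometrically. We also shorten the proof of their other theorem, the uniqueness of the fixed point in the no-station model. Finally, we show that in this model, with $n$ workers of constant non-increasing velocities, every orbit enters a cycle whose length divides $n$, and that there are exactly $2^n-1$ periodic points if the velocities decrease strictly.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context}
A bucket brigade consists of $n$ workers who keep a fixed order on a production line, each carrying one item forward. When the last worker completes an item, every worker but the first takes the item of the worker behind, and the first worker starts a new one.

The mathematical model is due to Bartholdi and Eisenstein~\cite{BE}. They proved that the hand-off positions admit a fixed point, and that the system converges to it if the workers are placed from the slowest to the fastest. With Bunimovich~\cite{BBE}, they then described the stable behaviors of two and three workers with constant velocities. Alghouass, Driouch, Lagmah, and Meunier~\cite{ADLM} recently dropped the restriction to stable behaviors and classified all orbits of three workers placed from the fastest to the slowest. They also showed that, in the absence of stations, the fixed point is unique for every order of the workers. They left the asymptotics of four or more workers as an open problem.

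The main purpose of this note is to give a simpler proof of their three-worker classification, of which we know no proof besides the original one. The states form a triangle, and we sort the orbits according to the smallest dimension of a face they visit. The three dimensions account for the three behaviors, and each takes a few lines. Sorting orbits by faces also works for any number of workers placed from the fastest to the slowest.

\subsection{Model}

\subsubsection{No-station setting}
We work throughout in the no-station setting of~\cite{ADLM}. The line is the interval $[0,1]$, and the $n \geq 2$ workers have positions $x_1 \leq \cdots \leq x_n$. Worker $i$ has a velocity function $v_i \colon [0,1] \to \R_{>0}$, which is continuous almost everywhere and lies between two positive constants. He moves at velocity $v_i(x_i)$ unless this would make him overtake worker $i+1$. In that case he is {\em blocked} and moves along with worker $i+1$. When $x_n$ reaches $1$, an instantaneous {\em reset} replaces $(x_1,\ldots,x_{n-1},1)$ by $(0,x_1,\ldots,x_{n-1})$. If several workers are at $1$, the corresponding resets are counted separately, although no time passes between them.

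\subsubsection{Reset function}
Worker $1$ is at the origin after every reset, and as in~\cite{ADLM} we let him start there. A state is thus a point of the simplex
\[
\triangle \coloneqq \{(x_2,\ldots,x_n) \colon 0 \leq x_2 \leq \cdots \leq x_n \leq 1\} \, ,
\]
with the conventions $x_1 = 0$ and $x_{n+1}=1$. The {\em reset function} $f \colon \triangle \to \triangle$ sends a state to the state just after the next reset. The {\em orbit} of $p \in \triangle$ is the sequence $p, f(p), f^2(p), \ldots$

\subsection{Main contributions}
We begin with the uniqueness theorem, which allows the velocities to depend on the position. (Existence of a fixed point is~\cite[Theorem~1]{BE}.)

\begin{theorem}[{\cite[Theorem~1.1]{ADLM}}]\label{thm:unique}
In the no-station setting, $f$ has at most one fixed point.
\end{theorem}

The proof in Section~\ref{subsec:unique} replaces the two inductions of~\cite{ADLM} by a comparison of nested intervals. The underlying fact is known in fair division: a fixed point is an equitable division of $[0,1]$ into intervals in a prescribed order, and the common value of such a division is unique; see~\cite{CDP,SHS}.

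Our main contribution is the proof of the next theorem, given in Section~\ref{subsec:three}. Set
\[
\theta \coloneqq \frac{v_1(v_2-v_3)}{v_1v_2-v_3^2} \qquad \text{and} \qquad \varphi \coloneqq \frac{v_2(v_1-v_3)}{v_1v_2-v_3^2} \, .
\]

\begin{theorem}[{\cite[Theorem~1.3]{ADLM}}]\label{thm:three}
Consider three workers with constant velocities $v_1 > v_2 \geq v_3$ in the no-station setting. Along every orbit, the positions $(x_1,x_2,x_3)$ behave in one of the following ways, and each of these occurs for some orbit:
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{fixed} they are at the fixed point from the start.
\item\label{vertices} they enter the cycle $(0,1,1)$, $(0,0,1)$, $(0,0,0)$ after finitely many resets.
\item\label{sides} they enter the cycle $(0,\varphi,\varphi)$, $(0,\theta,1)$, $(0,0,\theta)$ after finitely many resets.
\end{enumerate}
\end{theorem}

When $v_2=v_3$, we have $\theta=0$ and $\varphi=1$, and the two cycles coincide. This case needs no separate treatment in our proof.

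The last theorem, which to our knowledge is new, answers the question of~\cite[Section~3.3]{ADLM} for workers placed from the fastest to the slowest. It is proved in Section~\ref{subsec:n} and is not used for the other two theorems.

\begin{theorem}\label{thm:n}
Consider $n$ workers with constant velocities $v_1 \geq \cdots \geq v_n$ in the no-station setting. After finitely many resets, every orbit enters a cycle whose length divides $n$. If $v_1 > \cdots > v_n$, then $f$ has exactly $2^n-1$ periodic points, one in the relative interior of each nonempty face of $\triangle$.
\end{theorem}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:unique}}\label{subsec:unique}

\begin{proof}
At a fixed point $x$, worker $i$ stops where worker $i+1$ started, so he is never blocked. The time between two resets is therefore $T_x = \int_{x_i}^{x_{i+1}} \mathrm{d}s/v_i(s)$ for every $i$. Suppose that $y$ is another fixed point, say with $x_k<y_k$ for some $k$. Let $i+1$ be the first such index and $j$ the last. Then $[x_i,x_{i+1}] \subsetneq [y_i,y_{i+1}]$ and $[y_j,y_{j+1}] \subsetneq [x_j,x_{j+1}]$. This gives $T_x < T_y < T_x$, which is absurd.
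\end{proof}

\subsection{Proof of the three-worker theorem}\label{subsec:three}

We use the following obvious fact.
\begin{equation}\tag{$*$}\label{growth}
\text{If $(u_k)$ is bounded, $c>1$, and $|u_{k+1}| \geq c\,|u_k|$ for all $k$, then $u_k=0$ for all $k$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Write $(x,y)$ for $(x_2,x_3)$, and let $r_i \coloneqq v_i/v_3$, so that $r_1 > r_2 \geq 1$. The next reset comes after time $(1-y)/v_3$, and a worker who catches up with the next one stays with him until then. Hence $f(x,y)=(x',y')$, where
\begin{equation}\label{eq:f}
y' = \min\bigl(x+r_2(1-y),\,1\bigr) \qquad \text{and} \qquad x' = \min\bigl(r_1(1-y),\,y'\bigr) \, .
\end{equation}
In particular, $f$ maps each side of the triangle $\triangle$ into the next one:
\begin{equation}\label{eq:sides}
\begin{gathered}
(0,y) \longmapsto (s,s) \longmapsto (z,1) \longmapsto (0,z) \, , \\
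\text{where} \quad s = \min\bigl(r_2(1-y),1\bigr) \quad \text{and} \quad z = \min\bigl(r_1(1-s),1\bigr) \, .
\end{gathered}
\end{equation}
The numbers $\theta$ and $\varphi$ lie in $[0,1]$ and satisfy $\varphi = r_2(1-\theta)$ and $\theta = r_1(1-\varphi)$. Taking $y=0$ and $y=\theta$ in~\eqref{eq:sides} thus gives the cycles of~\ref{vertices} and~\ref{sides}. By~\eqref{eq:f}, the point $p^\star \coloneqq (r_1,r_1+r_2)/(r_1+r_2+1)$ is fixed. So the three behaviors occur. Now consider any orbit.

\smallskip

{\em The orbit visits a vertex.} This is behavior~\ref{vertices}.

\smallskip

{\em The orbit visits a side, but no vertex.} From then on it follows~\eqref{eq:sides}. Since it avoids $(1,1)$, neither $s$ nor $z$ ever equals $1$, and so
\[
z-\theta = -r_1(s-\varphi) = r_1r_2\,(y-\theta) \, .
\]
Each round of~\eqref{eq:sides} multiplies $y-\theta$ by $r_1r_2>1$. By~\eqref{growth}, $y=\theta$, which is behavior~\ref{sides}.

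\smallskip

{\em The orbit stays in the interior.} Then $x'<y'<1$ at every step, so both minima in~\eqref{eq:f} are given by their first terms, as they are at $p^\star$. Writing the $k$th point of the orbit as $p^\star+(\xi_k,\eta_k)$, we get
\[
\xi_{k+1} = -r_1\eta_k \qquad \text{and} \qquad \eta_{k+1} = \xi_k - r_2\eta_k \, .
\]
This linear map has determinant $r_1>1$. Each step therefore multiplies
\[
\det\begin{pmatrix} \xi_k & \xi_{k+1} \\ \eta_k & \eta_{k+1} \end{pmatrix} = \xi_k^2 - r_2\xi_k\eta_k + r_1\eta_k^2
\]
by $r_1$, and this quantity vanishes by~\eqref{growth}. It follows that $\xi_k^2 \leq r_2\xi_k\eta_k$, whence $|\xi_k| \leq r_2|\eta_k| = (r_2/r_1)\,|\xi_{k+1}|$. As $r_1>r_2$, fact~\eqref{growth} shows that all $\xi_k$ vanish, and then so do all $\eta_k$. This is behavior~\ref{fixed}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:n}}\label{subsec:n}

In this subsection the velocities are constant and $v_1 \geq \cdots \geq v_n$. We show that an orbit eventually runs cyclically through faces of one dimension, and that it is then a Markov chain when read backward. The use of a Markov chain in forward time, for workers placed from the slowest to the fastest, goes back to Bartholdi and Eisenstein~\cite{BE}.

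Identify a state with its vector $g$ of {\em gaps} $g_i \coloneqq x_{i+1}-x_i$, for $i \in [n]$. Then $\triangle$ is the set of probability vectors on $[n]$, and the relative interior of a face consists of the vectors with a given nonempty support $S \subseteq [n]$. We write $S+k$ for the shift of $S$ by $k$ modulo $n$.

Given $S$ and $i \in [n]$, let $w_i \coloneqq v_j$, where $j$ is the smallest element of $S \cup \{n\}$ with $j \geq i$. This is the velocity of the front worker of the group containing worker $i$. Set $w_{n+1} \coloneqq 0$, and define a matrix $P_S$ by its action on the standard basis of $\R^n$:
\[
P_S\,e_1 \coloneqq \sum_{i=1}^n \frac{w_i-w_{i+1}}{w_1}\,e_i \qquad \text{and} \qquad P_S\,e_{i+1} \coloneqq e_i \quad \text{for $i<n$.}
\]
It is {\em stochastic}, meaning that its columns are probability vectors.

\begin{lemma}\label{lem:back}
If $g \in \triangle$ has support $S$, then the support of $f(g)$ is contained in $S+1$. Moreover, each $h \in \triangle$ with support $S+1$ has exactly one preimage under $f$ with support $S$, namely $P_S\,h$.
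\end{lemma}

\begin{proof}
At a reset, the distance between workers $i$ and $i+1$ becomes gap $i+1$, and the distance covered by worker $1$ becomes gap $1$. Workers who are together stay together until the reset, and nobody moves if $g_n=0$. This proves the first assertion.

Let $h$ have support $S+1$, and suppose that $f(g)=h$ with $g$ of support $S$. No positive gap between two workers closes, so worker $i$ moves at velocity $w_i$ during the whole time $T \geq 0$ before the reset. Thus
\begin{equation}\label{eq:gaps}
h_1 = w_1T \, , \qquad g_n = w_nT \, , \qquad g_i = h_{i+1} + (w_i-w_{i+1})\,T \quad \text{for $i<n$,}
\end{equation}
that is, $g = P_S\,h$. Conversely, define $T$ and $g$ by~\eqref{eq:gaps}. We have $w_i \geq w_{i+1}$, with equality when $i \notin S \cup \{n\}$, so $g$ has support $S$. Start from $g$ and move each worker $i$ at velocity $w_i$ for time $T$. For $i<n$, gap $i$ varies affinely from $g_i$ to $h_{i+1}$, so it is positive throughout or zero throughout. This motion therefore obeys the rules, and $f(g)=h$.
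\end{proof}

We need two standard facts on stochastic matrices; see, e.g.,~\cite[Chapters~6 and~8]{HJ}. First, if the diagonal is positive, then the powers converge. (By Gershgorin's theorem, every eigenvalue other than $1$ has modulus less than $1$, and the Jordan blocks at $1$ are trivial because the powers are bounded.) Second, if all entries are positive, then by Perron's theorem there is exactly one invariant probability vector, and it is positive.

\begin{proof}[Proof of Theorem~\ref{thm:n}]
By Lemma~\ref{lem:back}, the size of the support never increases along an orbit. After discarding finitely many terms, we get an orbit $g^{(0)},g^{(1)},\ldots$ and a set $S$ such that $g^{(k)}$ has support $S+k$ for all $k$. Let $Q_S \coloneqq P_S\,P_{S+1}\cdots P_{S+n-1}$. The lemma gives $g^{(kn)} = Q_S\,g^{(kn+n)}$ for all $k \geq 0$, and hence
\[
g^{(0)}-g^{(n)} = \bigl(Q_S^{k}-Q_S^{k-1}\bigr)\,g^{(kn)} \qquad \text{for all $k \geq 1$.}
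\]
Each of the $n$ factors of $Q_S$ has positive entries at all positions $(i,i+1)$ modulo $n$, so $Q_S$ has a positive diagonal. The right-hand side thus tends to $0$, and $g^{(n)}=g^{(0)}$. This proves the first assertion.

Assume now that $v_1>\cdots>v_n$, and let $S \subseteq [n]$ be nonempty. For a periodic orbit, no term has to be discarded above, so a periodic point $g$ with support $S$ satisfies $Q_S\,g=g$. Conversely, if $g \in \triangle$ has support $S$ and $Q_S\,g=g$, then $f^n(g)=f^n(Q_S\,g)=g$ by the lemma. By Perron's theorem for the $S \times S$ block of $Q_S$, it remains to show that $Q_S\,e_j$ has support exactly $S$ for every $j \in S$.

The $j-1$ rightmost factors of $Q_S$ send $e_j$ to $e_1$. The next factor is $P_R$, where $R = S+n-j$ contains $n$. Since the velocities decrease strictly, $P_R\,e_1$ has support exactly $R$. By the lemma, the $n-j$ remaining factors shift this support back to $S$.
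\end{proof}

\section{Complementary discussion}

\subsection{Comparison with the original proof}
The proof of Theorem~\ref{thm:three} in~\cite{ADLM} first subdivides $\triangle$ into four cells on which $f$ is affine, and follows each cell to the side $x=0$. For one of the cells, this requires locating the eigenvalues of a matrix, in three cases according to the sign of a discriminant. The points $(0,y)$ with $y<\theta$ and with $y>\theta$ are then followed separately through the cells, until they cross one of two auxiliary thresholds and fall onto a vertex.

Both proofs rest on expansion in the interior and along the sides. The linear map of the interior and the factor $r_1r_2$ already appear in~\cite{ADLM}. The cyclic motion~\eqref{eq:sides} of the sides also has a counterpart in a model of cell-cycle clustering; see Fernandez and Young~\cite[Section~1.1]{FY}.

The simplification comes from two changes. First, we never determine where an orbit falls onto a smaller face. We look only at orbits that do not fall any further, and for these it is known in advance which term attains each minimum. This removes the cells, the thresholds, and the distinction between $y<\theta$ and $y>\theta$. Second, the determinant of two consecutive iterates, the classical device behind Cassini's identity for Fibonacci numbers, replaces the whole eigenvalue analysis.

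\subsection{Four workers and beyond}
For constant and strictly decreasing velocities, $f$ sends the periodic point with support $S$ to the one with support $S+1$. The cycles therefore correspond to the nonempty subsets of $\mathbb{Z}/n\mathbb{Z}$ up to rotation. For $n=3$, this gives the $1+3+3$ points of Theorem~\ref{thm:three}. For $n=4$, there are five cycles, of lengths $1$, $2$, $4$, $4$, and $4$.

Our proofs of Theorems~\ref{thm:three} and~\ref{thm:n} use that two workers who meet stay together until the next reset. This fails for other orders of the velocities. In particular, we obtain nothing on the asymptotics for $v_3<v_1<v_2$, where very long cycles are reported in~\cite[Section~3.1]{ADLM}.

\end{document}
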